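# The Cost of a Subcritical Epidemic over a Random Network, without Linearization or Spectral Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the large graph limit of the expected total cost per node of the discrete-time SIS (Susceptible–Infected–Susceptible) Markov chain on a Chung–Lu random graph. Bose, Bodine-Baron, Hassibi and Wierman computed this limit for a linear approximation of the chain, assuming a stable system matrix, bounded rescaled weights and an unproved resolvent estimate. We treat the chain itself, for weights of finite variance that satisfy one explicit subcriticality condition. The degrees may diverge arbitrarily slowly, or stay bounded on average if the infection rate is small enough. The earlier formula is recovered, in probability, when the infection rate and the initially infected fraction both vanish. When only the infection rate vanishes, that formula is strictly too large. For i.i.d. weights with reproduction number below one, our limit holds for every admissible vanishing infection rate if and only if the weights have an exponential moment.

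## 1. Introduction

Compartmental epidemic models go back to Kermack and McKendrick [13], and their network versions now describe malware and information as well as disease. Much of their theory asks whether an infection disappears quickly. For the SIS model, a sufficient condition is that the ratio of infection rate to recovery rate be less than the reciprocal of the largest adjacency eigenvalue [1, 10, 17]; see [2] for a refinement.

On sparse random graphs this condition is far from necessary. For the continuous-time process, Bhamidi, Nam, Nguyen and Sly [4] proved that a short-survival phase exists exactly when the degrees have an exponential moment. Nam, Nguyen and Sly [15] located the threshold for large, concentrated degrees, and Nguyen and Sly [16] estimated the survival time at small infection rates. Laws of large numbers over bounded time intervals are known for diverging degrees [8] and for bounded average degrees [14].

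The *cost* of an epidemic is proportional to the infection time accumulated over its whole life, and none of these results gives its limit. Bose, Bodine-Baron, Hassibi and Wierman [5] obtained a formula after replacing the Markov chain by a linear system. Their theorem requires that system to be stable, the rescaled weights to be bounded, and a conjectured resolvent estimate (their Assumption 1). The linearized cost is an average Katz–Bonacich centrality, which Dasaratha [7] has since studied on sufficiently dense random graphs.

Our main result, Theorem 1, gives the limiting cost of the Markov chain itself. For weights of finite variance, it replaces the three hypotheses above by the single inequality (6). It covers many networks on which the linearized cost is infinite. Theorem 2 shows that the cost diverges in the supercritical mean-field regime, and also when one node is too heavy. For subcritical i.i.d. weights, the two theorems give a necessary and sufficient tail condition (Corollary 1).

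The difficulty is to control late times, when the infection lingers near rare nodes of high degree. We trace each infection backwards until its path first meets itself or an earlier path. This gives a bound for any fixed graph (Theorem 3) whose average over the random graph can be estimated directly. Two ideas behind it come from earlier work: holding a node infected until its descendants recover [4], and discarding infections that lead nowhere [16]. The fixed-time limit is a local convergence argument in the spirit of [8, 14].

Sections 2 and 3 define the network and the infection. Section 4 contains the results, Section 5 applies them to immunization, and Section 6 concludes. Two lemmas are proved in the appendices.

## 2. Network Model

We use the Chung–Lu graph [6] with the scaling of [5]. For each $n$ we are given an infection probability $\beta_n\in(0,1/2]$ and rescaled weights $v_1,\dots,v_n>0$, which may depend on $n$. Put $S=\sum_i v_i$ and $v_{\max}=\max_i v_i$. In the graph $G$, distinct nodes $i,j$ are adjacent independently with probability
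$$p_{ij}=\frac{v_iv_j}{\beta_nS}.$$
Thus node $i$ has expected degree about $v_i/\beta_n$.

Throughout, $\beta_n\to\beta\ge0$, the empirical distribution of the weights converges weakly to the law of a positive random variable $v$, and
$$\frac1n\sum_i v_i^2\to\mathbb Ev^2<\infty,\qquad v_{\max}^2\le\beta_nS\ \text{ for large }n. \tag{1}$$
The last inequality ensures that $p_{ij}\le1$. Write $\bar v=\mathbb Ev$. Random weights are handled by conditioning on them. Almost sure statements hold for every joint law of the graphs.

Let $v^*$ have the size-biased law of $v$. For $\nu>0$, let $\mathbb T(\nu)$ be the Galton–Watson tree whose root has $\mathrm{Poisson}(\nu v)$ children and whose other nodes have $\mathrm{Poisson}(\nu v^*)$ children, with independent weights. We use the following result [11, Chapter 3].

**Local convergence.** *If $\nu_n\to\nu\in(0,\infty)$, the graph with independent edges of probabilities $\nu_nv_iv_j/S$ converges locally in probability to $\mathbb T(\nu)$. That is, for each fixed radius, the empirical distribution of rooted balls converges in probability to the law of the ball around the root.*

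## 3. Infection Model

Fix a recovery probability $\delta\in(0,1)$. Initially each node is infected (is a *seed*) independently with probability $\alpha_n\in[1/n,1]$, where $\alpha_n\to\alpha$. In each step an infected node recovers with probability $\delta$ and cannot be reinfected in that step. A susceptible node is infected by each infected neighbor independently with probability $\beta_n$. Let $X_t$ be the infected set. This is the chain of [5] before any approximation.

We construct it from independent randomness. *Step $t$* is the interval $(t-1,t]$ for $t\ge1$, and step $0$ is the instant $0$. In each step $t\geq1$, each node is *held* with probability $1-\delta$. Each directed edge carries a Poisson process of *arrows* of rate $\lambda=-\log(1-\beta_n)$. A node of $X_{t-1}$ belongs to $X_t$ exactly when it is held in step $t$. Any other node belongs to $X_t$ exactly when it receives an arrow from $X_{t-1}$ in step $t$.

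This chain need not be monotone. Define $\xi_t$ in the same way, except that *every* node receiving an arrow from $\xi_{t-1}$ in step $t$ belongs to $\xi_t$. Then $X_t\subseteq\xi_t$, and $\xi_t$ is increasing in the seeds, holds and arrows. We write $\mathbb P_G$ and $\mathbb E_G$ when conditioning on the graph.

The mean-field recursion is $x_0(v)=\alpha$ and
$$x_{t+1}(v)=(1-\delta)x_t(v)+(1-x_t(v))(1-e^{-v\theta_t}),\qquad \theta_t=\frac{\mathbb E[vx_t(v)]}{\bar v}. \tag{2}$$
Its reproduction number is $R=\mathbb Ev^2/(\delta\bar v)$. Its linearization, divided by $\alpha$, is
$$z_0(v)=1,\qquad z_{t+1}(v)=(1-\delta)z_t(v)+v(1-\delta+\delta R)^t. \tag{3}$$
By induction and dominated convergence, $x_t\le\alpha z_t$, and $x_t/\alpha\to z_t$ as $\alpha\downarrow0$. For $R<1$, summing (3) gives
$$\sum_{t\ge0}\mathbb Ez_t(v)=\frac1\delta\left(1-\frac{\bar v^2}{\mathbb Ev^2-\delta\bar v}\right). \tag{4}$$

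## 4. Epidemic cost

If one infected node costs $c_d>0$ per step, the expected cost per node is
$$C^*(n)=\frac{c_d}{n}\sum_{t\ge0}\mathbb E_G|X_t|. \tag{5}$$
In [5], $\mathbb E_G|X_t|$ is replaced by $\alpha\mathbf 1^TM^t\mathbf 1$, where $M=(1-\delta)I+\beta_nA$ and $A$ is the adjacency matrix. We work with (5) directly.

### 4.1 Asymptotic cost over the random graph

**Theorem 1.** *In the setting of Sections 2 and 3, suppose that for some $\varepsilon\in(0,1)$,*
$$\limsup_{n\to\infty}\frac1{\delta S}\sum_i v_i^2e^{\Gamma\beta_n(1+v_i)}\le1-\varepsilon,\qquad\text{where }\ \Gamma=\frac{10^6(1+1/\bar v)}{\varepsilon^2\delta^2}. \tag{6}$$

*(a) If $\beta=0$ and $\alpha>0$, then almost surely*
$$C^*(n)\to c_d\sum_{t\ge0}\mathbb Ex_t(v)<\infty.$$

*(b) If $\beta>0$ and $\alpha>0$, then almost surely*
$$C^*(n)\to c_d\sum_{t\ge0}\mathbb P(\text{the root is infected at time }t)<\infty,$$
*where the chain on the right runs on $\mathbb T(1/\beta)$ with parameters $\alpha,\beta,\delta$.*

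*(c) If $\beta=0$ and $\alpha=0$, then in probability*
$$\frac{C^*(n)}{\alpha_n}\to\frac{c_d}{\delta}\left(1-\frac{\bar v^2}{\mathbb Ev^2-\delta\bar v}\right).$$

Part (c) is the formula of [5] for a vanishing infection rate, now proved for the Markov chain. For $\alpha>0$ that formula strictly exceeds the limit in (a), because $x_t\le\alpha z_t$ and $x_1<\alpha z_1$.

We comment on (6) before giving the proof. Assume $R<1$.

*Stable networks satisfy (6).* Suppose $M$ is stable with probability tending to one. Since $\lambda_{\max}(A)\ge\sqrt\Delta$, where $\Delta$ is the maximum degree, stability forces $\beta_n^2\Delta<1$. If $\beta>0$, local convergence gives $\Delta\to\infty$ in probability, a contradiction. So the hypotheses of the case $\beta>0$ in [5] (there called $\kappa\ne0$) are never met, and part (b) takes its place. If $\beta=0$, the heaviest node has degree at least $v_{\max}/(2\beta_n)$ with high probability, so eventually $\beta_nv_{\max}\le2$. The exponentials in (6) are then bounded, and uniform integrability of the squared weights shows that the left side equals $R$.

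*Exponential tails satisfy (6).* Let the weights be i.i.d. with $\mathbb Ee^{sv}<\infty$ for some $s>0$, and take $\varepsilon=(1-R)/2$. By the strong law, (6) holds for every sequence $\beta_n\to0$ and for every sufficiently small $\beta>0$.

*Power laws are allowed.* For i.i.d. Pareto weights of index $\vartheta>3$, (6) holds whenever $\beta_nv_{\max}=o(\log n)$. Indeed $\beta_n\le n^{-1/\vartheta+o(1)}$, the exponentials are $n^{o(1)}$, and it suffices to use $e^x-1\le xe^x$ and $\mathbb Ev^3<\infty$.

The next result shows that the scale $\log n$ cannot be improved, nor, when $\beta=0$, the threshold $R=1$.

**Theorem 2.** *In the setting of Sections 2 and 3, the following hold almost surely.*

*(a) If $\beta=0$, $\alpha>0$ and $R>1$, then $C^*(n)\to\infty$.*

*(b) $C^*(n)/\alpha_n\to\infty$ along any subsequence on which $\beta_nv_{\max}\ge3\log n/(1-\delta)$.*

**Corollary 1.** *Let $v_1,v_2,\dots$ be i.i.d. with finite variance, and let $R<1$ and $\alpha>0$. The conclusion of Theorem 1(a) holds for every deterministic sequence $\beta_n\to0$ that almost surely satisfies (1) if and only if $\mathbb Ee^{sv}<\infty$ for some $s>0$.*

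The proofs use two lemmas. Put $I_n(t)=\mathbb E_G|X_t|/(n\alpha_n)$.

**Lemma 1.** *Fix $t$; condition (6) is not required. In cases (a) and (b) of Theorem 1, $\alpha I_n(t)$ converges almost surely to the $t$-th term of the corresponding series. In case (c), $I_n(t)\to\mathbb Ez_t(v)$ in probability.*

**Lemma 2.** *Assume (6). Let $L=\lfloor n^{1/20}\rfloor$ and $Y=\sum_{t<L}t\,\mathbb E_G|\xi_t|$. There is a constant $C$ such that:*

*(i) $\mathbb EY\le Cn\alpha_n$ for large $n$;*

*(ii) $\sum_{t\ge L}\mathbb E_G|\xi_t|\to0$ almost surely;*

*(iii) if $\alpha>0$, then almost surely $Y\le Cn$ for all large $n$.*

**Proof of Theorem 1.** Since $X_t\subseteq\xi_t$ and $n\alpha_n\ge1$, for every $T\geq1$ we have
$$0\le\frac{C^*(n)}{c_d\alpha_n}-\sum_{t<T}I_n(t)\le\frac{Y}{Tn\alpha_n}+\sum_{t\ge L}\mathbb E_G|\xi_t|.$$
By Lemma 2, the last sum vanishes in the limit and $Y/(n\alpha_n)$ is tight. If $\alpha>0$, this ratio is also almost surely bounded. Let $n\to\infty$ using Lemma 1, and then let $T\to\infty$. This proves that the series converge and identifies the limits. In case (c), use (4). ∎

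**Proof of Theorem 2.** (a) By Lemma 1, $\liminf C^*(n)\ge c_d\sum_t\mathbb Ex_t(v)$. If this series were finite, then $x_t(v)\to0$ almost surely and $\theta_t\to0$. But $\theta_t>0$, and Fatou's lemma in (2) would give $\liminf\theta_{t+1}/\theta_t\ge1-\delta+\delta R>1$, a contradiction.

(b) The heaviest node has mean degree $(1-o(1))v_{\max}/\beta_n$, and $v_{\max}/\beta_n\ge12\log n$. By Chernoff's bound, its degree is at least $v_{\max}/(2\beta_n)$ except with probability at most $n^{-3/2+o(1)}$. When it is, Theorem 3(a) below gives $C^*(n)/\alpha_n\ge c_d\sqrt n$. Apply the Borel–Cantelli lemma. ∎

**Proof of Corollary 1.** Sufficiency was shown above. Without an exponential moment, $\sum_n\mathbb P(v>K\log n)=\infty$ for every $K$. The sum therefore still diverges with $K$ replaced by some sequence $K_n\to\infty$, so almost surely $v_n>K_n\log n$ infinitely often. Finite variance gives $v_{\max}^2/S\to0$ almost surely. Hence any $\beta_n$ tending to zero slowly enough satisfies both (1) and, eventually, $\beta_nK_n\ge3/(1-\delta)$. Theorem 2(b) gives $\limsup C^*(n)=\infty$. ∎

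### 4.2 Bounds for a fixed network

In this subsection $G$ is any finite graph, and $\alpha,\beta$ denote the seeding and infection probabilities. Fix integers $L\ge1$ and $k\ge0$, a number $0<a\le\delta/2$, and a node set $B$. The set $B$ is needed only for Lemma 2(iii). With $\lambda=-\log(1-\beta)$, put
$$b=\frac{\lambda}{e^{-a}-1+\delta}.$$

Let $F$ be a nonempty node set disjoint from $B$. Consider walks $\gamma=(y_0,\dots,y_\ell)$ in $G$, of length $|\gamma|=\ell\le L$, with $y_0\in F$ and with $y_1,\dots,y_{\ell-1}$ distinct and outside $F\cup B$. Such a walk is an *ear* of $F$ if $\ell\ge1$ and $y_\ell\in F\cup\{y_1,\dots,y_{\ell-1}\}$. In particular, its last step may retrace the previous one. The remaining walks, including those of length zero, are *paths* from $F$. Define
$$\sigma(F)=\sum_{\text{paths }\gamma\text{ from }F}b^{|\gamma|}\Big(\alpha+L^{k+1}\mathbf 1\{\gamma\text{ ends in }B\}\Big)+L^{k+1}\mathbf 1\{|F|>L\}.$$

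Let $\mathcal E(F)$ be the set of ears of $F$ if $|F|\le L$, and the empty set otherwise. Starting from a set $F_0$, we may repeatedly choose an ear in $\mathcal E(F)$, where $F$ is the current set, and add its nodes to $F$. A finite multiset $\mathcal T$ of walks obtainable in this way, possibly empty, is a *family on $F_0$*. Write $F(\mathcal T)$ for the final set and $\mathcal T(\gamma)$ for the multiplicity of $\gamma$. For $K>0$ and a set function $f\ge0$, let
$$\omega_K(\mathcal T)=\prod_\gamma\frac{(Kb^{|\gamma|})^{\mathcal T(\gamma)}}{\mathcal T(\gamma)!},\qquad \mathcal Z_Kf(F_0)=\sum_{\mathcal T\text{ on }F_0}\omega_K(\mathcal T)f(F(\mathcal T)).$$
The sum converges because there are finitely many walks of length at most $L$. A family on $F_0$ together with a family on its final set is again a family on $F_0$. The binomial theorem therefore gives
$$\mathcal Z_K\mathcal Z_{K'}f\le\mathcal Z_{K+K'}f. \tag{7}$$

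**Theorem 3.** *(a) Every node $o$ satisfies*
$$\sum_{t\ge0}\mathbb P_G(o\in X_t)\ge\alpha\, e^{(1-\delta)\beta^2\deg o}.$$
*(b) If $o\notin B$ and $K\ge4(k+1)/a$, then, with $C$ depending only on $a,\delta,k$,*
$$\sum_{t<L}t^k\,\mathbb P_G(o\in\xi_t)\le C\,\mathcal Z_K\sigma(\{o\}).$$

Part (a) is a discrete-time version of the familiar estimate for stars [3].

**Proof.** (a) Condition on $X_t$, with $o\in X_t$. Independently, each neighbor of $o$ has probability at least $(1-\delta)\beta^2$ of belonging to $X_{t+1}$ and sending an arrow to $o$ in step $t+2$. If some neighbor does both, then $o\in X_{t+1}\cup X_{t+2}$. So $t$ is the last infected time of $o$ with conditional probability at most $e^{-(1-\delta)\beta^2\deg o}$. Comparison with a geometric variable proves (a).

(b) We omit the subscript $G$.

*Step 1: a differential identity.* Call a node *exposed* at time $0$ if it is a seed. Call it exposed at time $s\in(t-1,t]$ if it receives an arrow from $\xi_{t-1}$ at time $s$. For a node set or walk $U$, let $u_U(s)=e^{-a(s-s')}$, where $s'\le s$ is the latest exposure time of a node of $U$. If there is none, let $u_U(s)=0$. This variable is increasing in the seeds, holds and arrows.

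Fix a family $\mathcal T$ on $F_0$ and write $F=F(\mathcal T)$. Let $U_0=F_0$, and let $U_1,\dots,U_{|\mathcal T|}$ list the ears with multiplicity. Put
$$\Psi_{\mathcal T}=\prod_i(1-u_{U_i}),\qquad \Sigma_{\mathcal T}=\sum_i u_{U_i}\prod_{j\ne i}(1-u_{U_j}).$$
Both lie in $[0,1]$. Between exposures of $F$ we have $\Psi_{\mathcal T}'=a\Sigma_{\mathcal T}$, and at an exposure of $F$ the product $\Psi_{\mathcal T}$ drops to zero. Hence $\mathbb E\Psi_{\mathcal T}$ is continuous, and for $t<s<t+1$,
$$a\,\mathbb E\Sigma_{\mathcal T}(s)=\frac{d}{ds}\mathbb E\Psi_{\mathcal T}(s)+J(s),\qquad J(s)=\lambda\sum_{y_0\in F}\sum_{y_1\sim y_0}\mathbb E\big[\Psi_{\mathcal T}(s);\,y_1\in\xi_t\big]. \tag{8}$$

*Step 2: tracing an infection backwards.* Let $t<L$, and suppose $y_1\in\xi_t$. Set $t_1=t$. Whenever $y_j\in\xi_{t_j}$, there is $r_j\le t_j$ such that $y_j$ is exposed in step $r_j$ and held in steps $r_j+1,\dots,t_j$. Stop if $y_j\in F\cup B\cup\{y_1,\dots,y_{j-1}\}$ or $r_j=0$. Otherwise choose $y_{j+1}\in\xi_{r_j-1}$ that sends an arrow to $y_j$ in step $r_j$, and set $t_{j+1}=r_j-1$.

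This stops at some $\ell\le t+1\le L$ and produces an ear or a path $\gamma=(y_0,\dots,y_\ell)$. With $d_j=t_j-r_j$ and $d=\sum_jd_j$, we have $t-r_\ell=d+\ell-1$.

Now fix $\gamma$ and $d_1,\dots,d_\ell$. Let $E$ be the event that $y_\ell$ is exposed in step $r_\ell$, and $E'$ the event that the specified holds and the $\ell-1$ specified arrows occur. The event $E$ is determined by the history up to time $r_\ell$. The event $E'$ is increasing, is independent of that history, and has probability $\beta^{\ell-1}(1-\delta)^d$.

Harris's inequality says that an increasing and a decreasing function of independent Bernoulli variables and Poisson processes are nonpositively correlated. Applied conditionally on the history up to time $r_\ell$, it gives
$$\mathbb E[\Psi_{\mathcal T}(s);E\cap E']\le\beta^{\ell-1}(1-\delta)^d\,\mathbb E[\Psi_{\mathcal T}(s);E].$$
We bound the last expectation in three cases.

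- If $\gamma$ is an ear, use $\mathbf 1_E\le e^{a(d+\ell+1)}u_\gamma(s)$.
- If $\gamma$ ends in $B$, bound the expectation by $1$.
- Otherwise $r_\ell=0$, so $s\le d+\ell$, and the expectation is at most $\alpha\le\alpha e^{-as}e^{a(d+\ell)}$.

Since $\beta\le\lambda$,
$$\lambda\beta^{\ell-1}\sum_{d_1,\dots,d_\ell\ge0}(1-\delta)^de^{a(d+\ell)}\le b^\ell.$$
A union bound and $e^a\le2$ now yield
$$J(s)\le2\sum_{\text{ears }\gamma}b^{|\gamma|}\,\mathbb E[u_\gamma(s)\Psi_{\mathcal T}(s)]+\sum_{\text{paths }\gamma}b^{|\gamma|}\big(\alpha e^{-as}+\mathbf 1\{\gamma\text{ ends in }B\}\big). \tag{9}$$

*Step 3: integration.* For $0\le j\le k$, write
$$\langle f\rangle_j=\int_0^L\frac{s^j}{j!}\,\mathbb Ef(s)\,ds,\qquad m_j(F)=\langle u_F\rangle_j,$$
and set $m_{-1}=\sigma$. We have $1-\Psi_{\mathcal T}\le(1+|\mathcal T|)u_F\le2^{|\mathcal T|}u_F$ and $1-\mathbb E\Psi_{\mathcal T}(0)\le\alpha|F|\le\sigma(F)$. Multiply (8) by $s^j/j!$ and integrate. Integrate the derivative by parts, using the primitive $\mathbb E\Psi_{\mathcal T}-1\le0$, and apply (9). For $|F|\le L$ this gives
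$$a\langle\Sigma_{\mathcal T}\rangle_j\le2^{|\mathcal T|}m_{j-1}(F)+a^{-k-1}\sigma(F)+2\sum_{\gamma\in\mathcal E(F)}b^{|\gamma|}\langle u_\gamma\Psi_{\mathcal T}\rangle_j. \tag{10}$$
Inequality (10) also holds for $|F|>L$, since its left side is then at most $L^{k+1}\le\sigma(F)$.

*Step 4: cancellation.* Multiply (10) by $\omega_{2/a}(\mathcal T)$ and sum over all families on $F_0$. All the sums converge. For $\gamma\in\mathcal E(F(\mathcal T))$, the multiset $\mathcal T+\gamma$ is a family, and $\Sigma_{\mathcal T+\gamma}$ contains $\mathcal T(\gamma)+1$ copies of $u_\gamma\Psi_{\mathcal T}$. Moreover,
$$a\,(\mathcal T(\gamma)+1)\,\omega_{2/a}(\mathcal T+\gamma)=2b^{|\gamma|}\omega_{2/a}(\mathcal T).$$
The map $(\mathcal T,\gamma)\mapsto(\mathcal T+\gamma,\gamma)$ is injective, so every ear term on the right cancels its own term on the left. The term $a\,m_j(F_0)$ from the empty family is not cancelled, and all other remaining terms on the left are nonnegative. Thus
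$$a\,m_j\le\mathcal Z_{4/a}m_{j-1}+a^{-k-1}\mathcal Z_{2/a}\sigma.$$
Induction on $j$ and (7) give $m_k\le C\mathcal Z_K\sigma$.

Finally, for $t\le s<t+1$,
$$\mathbb P(o\in\xi_t)\le\sum_{r=0}^t(1-\delta)^{t-r}\,\mathbb P(o\text{ is exposed in step }r)\le\frac{e^{2a}\,\mathbb Eu_{\{o\}}(s)}{1-(1-\delta)e^a}.$$
Multiply by $t^k\le s^k$ and integrate over $[0,L]$ to obtain (b). ∎

### Example: The Erdős–Rényi network

Take $p_{ij}=d_n/n$ and $\beta_n=\bar v/d_n$, with $\bar v<\delta$. If $d_n\to\infty$, however slowly, and $\alpha>0$, the cost tends to $c_d\sum_tx_t$, where
$$x_0=\alpha,\qquad x_{t+1}=(1-\delta)x_t+(1-x_t)(1-e^{-\bar vx_t}).$$
For $\alpha=0.2$, $\delta=0.6$ and $\bar v=0.5$, this is about $1.3\,c_d$. The formula $\alpha c_d/(\delta-\bar v)$ of [5] gives $2c_d$. If $d_n^2=o(\log n/\log\log n)$, the maximum degree makes $M$ unstable with high probability, and the linearized cost is infinite.

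For a fixed mean degree $d$, Theorem 1(b) applies whenever
$$\beta d/\delta\le1-320(\delta^2d)^{-1/3}.$$
Indeed, with $\varepsilon=160(\delta^2d)^{-1/3}$ we have $\Gamma\beta(1+\bar v)\le\varepsilon$ and $(1-2\varepsilon)e^\varepsilon\le1-\varepsilon$.

## 5. Extensions

The immunization problem of [5] can now be posed for the Markov chain. In the example above, let $d_n\to\infty$ and $\alpha>0$, and allow any $\bar v>0$. Remove a uniformly chosen fraction $f<1$ of the nodes at cost $c_v$ each. What remains is an Erdős–Rényi network with $\bar v$ replaced by $(1-f)\bar v$.

If $(1-f)\bar v<\delta$, the social cost per original node therefore converges in probability to
$$fc_v+(1-f)c_d\sum_{t\ge0}x_t,$$
where $x_t$ uses the new parameter. If $(1-f)\bar v>\delta$, it diverges by Theorem 2(a).

## 6. Conclusion

Under (6), the cost of the SIS chain has a deterministic limit whether or not its linearization is stable. The proof bypasses Assumption 1 of [5] and does not decide it. Two cases remain untreated: the critical case $R=1$, and fixed infection rates too large for (6). We have not optimized the constant $\Gamma$.

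## Appendix A. Proof of Lemma 1

The case $t=0$ is trivial, so let $t\ge1$. Call an edge of $G$ *active* if it carries an arrow in either direction during $(0,t]$. Pairs are active independently with probabilities $\nu_nv_iv_j/S$, where
$$\nu_n=\frac{1-(1-\beta_n)^{2t}}{\beta_n}\to\nu\in(0,\infty).$$
Mark each active edge with the set of (direction, step) pairs in which it carries arrows, and each node with its holds up to time $t$. These marks are independent, take finitely many values, and have convergent laws.

Let $N_o$ be the marked ball of radius $t$ around $o$ in the active graph, and put
$$g_o=\alpha_n^{-1}\,\mathbb P(o\in X_t\mid\text{marked active graph}),\qquad W=\frac1n\sum_og_o.$$
Then $I_n(t)=\mathbb E_GW$. Infection of $o$ requires a seed in $N_o$. So $g_o$ is a polynomial in $\alpha_n$ determined by $N_o$, and $0\le g_o\le|N_o|$.

*The mean.* For uniform $o$, the ball $N_o$ converges in law to the marked ball in $\mathbb T(\nu)$. Counting paths gives
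$$\mathbb E|N_o|\le1+\frac Sn\sum_{j=1}^t\nu_n^j\Big(\frac1S\sum_iv_i^2\Big)^{j-1}.$$
The right side converges to the mean size of the limiting ball. Hence $|N_o|$ is uniformly integrable, and $\mathbb EW$ converges to the expectation of the root's polynomial on $\mathbb T(\nu)$, evaluated at $\alpha$.

If $\beta>0$, Poisson thinning identifies this marked tree with the active component of the root in $\mathbb T(1/\beta)$. This gives the limit in case (b).

If $\beta=0$, then $\nu=2t$ and each limiting edge mark is a single uniform (direction, step) pair. In each step, a node of weight $v$ thus receives arrows from $\mathrm{Poisson}(v)$ children, with different children in different steps. These children receive nothing from it, have size-biased weights, and evolve independently. By induction, its infection probabilities obey (2). This gives case (a). Letting $\alpha\downarrow0$, with the ball size as dominating variable, gives case (c).

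*Concentration.* Fix $D$, and call $o$ *regular* if all nodes of $N_o$ have active degree at most $D$. A regular node has $g_o\le(D+1)^t$, and each node lies in the balls of at most $(D+1)^t$ regular nodes. Changing the status or mark of one pair, or the mark of one node, therefore changes each of
$$\sum_{o\text{ regular}}g_o\qquad\text{and}\qquad\#\{o\text{ regular}\}$$
by at most $c=4(D+1)^{2t}$.

Reveal the nodes and pairs one at a time. The resulting martingales have increments bounded by $c$. A pair that is active with probability $q$ contributes conditional variance at most $c^2q$, so the total conditional variance is at most $V=c^2(n+\nu_nS)=O(n)$. Freedman's inequality [9] bounds the probability of a deviation $x$ by $2\exp(-x^2/(2V+2cx))$. Deviations of order $n$ thus have exponentially small probability.

By local convergence and uniform integrability, the expected contribution of irregular nodes to $W$ tends to zero as $n\to\infty$ and then $D\to\infty$. So does their expected proportion. Hence $\mathbb E|W-\mathbb EW|\to0$, which proves convergence in probability.

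If $\alpha>0$, then $g_o\le1/\alpha_n$ is bounded, so the irregular contribution is at most a constant times the proportion of irregular nodes. Consequently $\mathbb P(|W-\mathbb EW|>x)$ is exponentially small for each $x>0$. In the inequality
$$|I_n(t)-\mathbb EW|\le x+\alpha_n^{-1}\mathbb P_G(|W-\mathbb EW|>x),$$
the last term has summable expectation, so it tends to zero almost surely. ∎

## Appendix B. Proof of Lemma 2

Throughout, $n$ is large, and constants $C$ do not depend on $n$, $o$ or $B$. We apply Theorem 3(b) with parameters $\alpha_n,\beta_n$ and
$$a=\varepsilon\delta/16,\qquad K=400/a,\qquad k\in\{1,99\}.$$
Put $v(F)=\sum_{x\in F}v_x$ and
$$\pi_y=\frac{v_y}S,\qquad c=\frac b{\beta_n},\qquad\eta=\frac{2Lv_{\max}}S,\qquad\mu=\beta_n+\eta,\qquad\Lambda=\frac{\Gamma\mu}2.$$
Note that $b\,p_{xy}=c\,v_x\pi_y$.

*Step 1: consequences of (6).* We have $\sum_iv_i^2e^{\Gamma\beta_n(1+v_i)}\le S$ and $\sum_iv_i^2\ge S^2/n$. Hence $\Gamma\beta_n\le n/S\le2/\bar v$. By the choice of $\Gamma$, this gives $\beta_n\le\varepsilon/16$ and
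$$c\le\frac1{(1-\beta_n)(\delta-a)}\le\frac{e^{\varepsilon/4}}\delta\le\frac2\delta,\qquad 2Kb\le1,\qquad 4Kc+1\le\frac\Gamma2.$$
If $v_{\max}\ge1$, then also $\beta_nv_{\max}\le\log S$, and (1) gives $v_{\max}^3\le S\log S$. In all cases $v_{\max}\le n^{2/5}$, so
$$\eta(1+v_{\max})\to0,\qquad (Lv_{\max})^2/S\to0. \tag{11}$$

Define
$$q_y=\exp\big(\varepsilon/8+4Kb+\mu(1+v_y)\big),\qquad Q_y=q_ye^{\Lambda v_y}\le e^{\varepsilon/8+\Gamma\mu(1+v_y)}.$$
By (6) and (11),
$$\varrho:=c\sum_y\pi_yv_yQ_y\le e^{\varepsilon/2}(1-\varepsilon)\le1-\varepsilon/2. \tag{12}$$
Since $Q_y$ increases with $v_y$, Chebyshev's sum inequality gives
$$c\sum_y\pi_yQ_y\le\frac{\varrho}{\sum_y\pi_yv_y}\le\frac nS\le\frac2{\bar v}. \tag{13}$$

*Step 2: reduction to trees.* A family on $\{o\}$ has a final set $F$ with $|F|\le2L$. Call an ear *short* if it has length one, and *long* otherwise. A long ear adds a node, so it occurs at most once. Deleting its last step leaves its *stem*, whose last node we call the *tip*.

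The stems form a *stem system rooted at $o$*. By this we mean a set of nontrivial self-avoiding paths which, starting from $\{o\}$, can be ordered so that each begins at a node already present and otherwise consists of new nodes. Their union is a spanning tree of $F$.

The last step of a long ear joins its tip to a node that entered earlier. It either retraces the last stem edge or uses an edge outside the tree. These non-tree edges are distinct, because the later endpoint of such an edge identifies its ear.

Fix a stem system in the complete graph, with node set $F$ disjoint from $B$ and $|F|\le2L$. We bound its contribution to $\mathbb E\mathcal Z_K\sigma(\{o\})$ by a product of three kinds of factor.

First, take a stem $(y_0,\dots,y_j)$. Multiply the weight of its ear by the probability of its edges, and sum over the last step. The result is at most
$$Kb\Big(1+\sum_{x\in F}p_{y_jx}\Big)\prod_{i=1}^jb\,p_{y_{i-1}y_i}\le Kc(\beta_n+\eta v_{y_j})\prod_{i=1}^jc\,v_{y_{i-1}}\pi_{y_i}. \tag{14}$$

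Second, summing over the multiplicities of short ears gives at most $e^{2Kb}$ for each edge of $G$ inside $F$. The long ears require at most $2(|F|-1)$ edges. Given that these are present, and using $e^{2Kb}-1\le4Kb$ and (11), the expectation of this factor is at most
$$e^{4Kb(|F|-1)}\exp\big(2Kc\,v(F)^2/S\big)\le2e^{4Kb(|F|-1)}. \tag{15}$$

Third, $\sigma(F)$ is independent of the edges inside $F$. By (12), the paths of length $\ell\ge1$ from $F$ satisfy $\mathbb E\sum_\gamma b^\ell\le c\,v(F)\varrho^{\ell-1}$. Restricting to paths that end in $B$ gives an extra factor $v(B)/S$. Put
$$h(F)=\sum_{x\in F}(1+v_x),\qquad\Theta=\alpha_n+L^{k+1}v(B)/S.$$
Since $L^{k+1}e^{-\varepsilon L/8}\le1/n\le\alpha_n$, we obtain
$$\mathbb E\sigma(F)\le C\,\Theta\,h(F)\,e^{\varepsilon(|F|-1)/8}. \tag{16}$$

Give each stem the weight on the right of (14) multiplied by $\prod_{i=1}^jq_{y_i}$. Let $\Xi(o)$ be the sum, over all stem systems rooted at $o$ including the empty one, of the product of these weights. We have
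$$h(F)\le1+v_o+\mu^{-1}e^{\mu h(F\setminus\{o\})}\mathbf 1\{F\ne\{o\}\}.$$
Combining this with (14)–(16) gives
$$\mathbb E\mathcal Z_K\sigma(\{o\})\le C\,\Theta\Big[(1+v_o)\Xi(o)+\mu^{-1}(\Xi(o)-1)\Big]. \tag{17}$$

*Step 3: summing the trees.* We claim that $\Xi(x)\le e^{\Lambda v_x}$ for every $x$. Let $\Xi_r$ be the sum restricted to systems with at most $r$ stems, so that $\Xi_0=1$. Suppose the claim holds for $\Xi_r$.

A system rooted at $x$ consists of a set of stems starting at $x$, together with a system rooted at each other node of those stems. Drop all disjointness requirements and use $1+z\le e^z$. By (12) and (13),
$$\log\Xi_{r+1}(x)\le v_xKc\sum_{j\ge1}\varrho^{j-1}\;c\sum_y\pi_yQ_y(\beta_n+\eta v_y)\le v_x\frac{2Kc}\varepsilon\Big(\frac{2\beta_n}{\bar v}+\eta\Big)\le\Lambda v_x.$$
This proves the claim.

Now use $e^z-1\le ze^z$ and (11) in (17):
$$\mathbb E\mathcal Z_K\sigma(\{o\})\le C\,\Theta\,(1+v_o)e^{\Gamma\beta_nv_o}.$$
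Treating $v_o\le1$ and $v_o>1$ separately and using (6), we conclude that
$$\sum_{o\notin B}\mathbb E\mathcal Z_K\sigma(\{o\})\le C\big(n\alpha_n+L^{k+1}|B|v_{\max}\big). \tag{18}$$
The constant does not depend on $\alpha_n\in[1/n,1]$.

**Proof of (i).** Apply Theorem 3(b) and (18) with $k=1$ and $B=\emptyset$.

**Proof of (ii).** Let $\zeta$ be the probability, given $G$, that $\xi_{L-1}\ne\emptyset$ when all nodes are seeds. Theorem 3(b) and (18), with $k=99$, $B=\emptyset$ and seeding probability one, give
$$\mathbb E\zeta\le Cn(L-1)^{-99}\le Cn^{-3.9}.$$
By Markov's inequality and the Borel–Cantelli lemma, almost surely $\zeta\le n^{-2}$ for all large $n$. Monotonicity and the Markov property then give
$$\sum_{t\ge L}\mathbb E_G|\xi_t|\le nL\sum_{j\ge1}\zeta^j\le\frac{2L}n\to0.$$

**Proof of (iii).** We estimate a high moment one factor at a time, as is done for subgraph counts in [12]. For every node set $B$, Theorem 3(b) with $k=1$ gives
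$$Y\le Y_B:=L^2|B|+C\sum_{o\notin B}\mathcal Z_K\sigma(\{o\}).$$
By the definitions of $\mathcal Z_K$ and $\sigma$,
$$Y_B=\sum_H\chi_B(H)\,\mathbf 1\{H\subseteq G\}$$
with deterministic coefficients $\chi_B(H)\ge0$. Each edge set $H$ that occurs touches at most $3L$ nodes and has no edge with both ends in $B$.

Let $N=\lceil2\log n\rceil$. Bound the factors of $Y^N$ successively in this way. For the $j$-th factor, take $B$ to be the set of nodes touched by the edge sets $H_1,\dots,H_{j-1}$ chosen so far. Then $H_1,\dots,H_N$ are edge-disjoint, so their indicators are independent. Summing from the last factor to the first, and using (18) and $NL^3v_{\max}=o(n)$, we get
$$\mathbb EY^N\le\Big(\max_{|B|\le3NL}\mathbb EY_B\Big)^N\le(Cn)^N.$$
Hence $\mathbb P(Y>eCn)\le n^{-2}$, and the Borel–Cantelli lemma completes the proof. ∎

## References

[1] N. Azizan Ruhi, H. J. Ahn, B. Hassibi. Analysis of exact and approximated epidemic models over complex networks. arXiv:1609.09565.

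[2] N. Azizan Ruhi, C. Thrampoulidis, B. Hassibi. Improved bounds on the epidemic threshold of exact SIS models on complex networks. arXiv:1603.05095.

[3] N. Berger, C. Borgs, J. Chayes, A. Saberi. On the spread of viruses on the internet. *Proc. SODA*, 2005.

[4] S. Bhamidi, D. Nam, O. Nguyen, A. Sly. Survival and extinction of epidemics on random graphs with general degrees. arXiv:1902.03263.

[5] S. Bose, E. Bodine-Baron, B. Hassibi, A. Wierman. The cost of an epidemic over a complex network: a random matrix approach. arXiv:1309.2236.

[6] F. Chung, L. Lu. *Complex Graphs and Networks*. American Mathematical Society, 2006.

[7] K. Dasaratha. Distributions of centrality on networks. arXiv:1709.10402.

[8] J.-F. Delmas, P. Frasca, F. Garin, V. C. Tran, A. Velleret, P.-A. Zitt. Individual based SIS models on (not so) dense large random networks. *ALEA* 21, 2024.

[9] D. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3, 1975.

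[10] A. Ganesh, L. Massoulié, D. Towsley. The effect of network topology on the spread of epidemics. *Proc. INFOCOM*, 2005.

[11] R. van der Hofstad. *Random Graphs and Complex Networks*, Volume 2. Cambridge University Press, 2024.

[12] S. Janson, K. Oleszkiewicz, A. Ruciński. Upper tails for subgraph counts in random graphs. *Israel J. Math.* 142, 2004.

[13] W. Kermack, A. McKendrick. A contribution to the mathematical theory of epidemics. *Proc. Roy. Soc. A* 115, 1927.

[14] D. Lacker, K. Ramanan, R. Wu. Local weak convergence for sparse networks of interacting processes. arXiv:1904.02585.

[15] D. Nam, O. Nguyen, A. Sly. Critical value asymptotics for the contact process on random graphs. arXiv:1910.13958.

[16] O. Nguyen, A. Sly. Subcritical epidemics on random graphs. arXiv:2205.03551.

[17] Y. Wang, D. Chakrabarti, C. Wang, C. Faloutsos. Epidemic spreading in real networks: an eigenvalue viewpoint. *Proc. SRDS*, 2003.
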